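# THE WORST-CASE CONDITIONING OF LINEAR MODELS WITH STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimization models over a polytope in $\mathbb R^m$, $m\ge2$, with finitely many scenarios and a stochastic dominance constraint of order $k\ge2$. The benchmark is any random variable with a finite moment of order $k-1$. We determine the worst-case order of growth of the objective near the solution set. It equals $(k-1)^{m-1}$, with one exception: for a fourth order constraint imposed on the whole real line it equals $4\cdot3^{m-2}$. If the constraint is imposed on a compact interval and the uniform dominance condition holds, the solution set is upper Hölder continuous with exponent $1/\gamma$, where $\gamma=(k-1)^{m-1}$. A single model with $2m$ scenarios shows, for every $k$, that this exponent cannot be improved. Under the same assumptions and a further moment condition, empirical solutions converge at the rate $n^{-1/(2\gamma)}$. In the worst case, no estimator has a better local minimax rate.

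**Key words.** higher order stochastic dominance, error bound, growth condition, Hölder stability, empirical approximation

**AMS subject classifications.** Primary, 90C31; Secondary, 90C15, 90C34, 62C20

## 1. Introduction.

We study the optimization model

$$\min\big\{f(x):\ x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F^{(k)}_Y(\eta)\ \ \forall\eta\in I\big\}.\tag{1.1}$$

Here $k\ge2$ is an integer, $F_X^{(k)}(\eta)=\mathbb E(\eta-X)_+^{k-1}/(k-1)!$, and $I$ is either $\mathbb R$ or a compact interval. For $I=\mathbb R$, the constraint says that the outcome $G(x,\xi)$ dominates the benchmark $Y$ in order $k$. A compact interval gives the relaxation introduced in [6].

We call (1.1) a *finite linear model* if it is feasible and has the following form. The set $D\subset\mathbb R^m$, $m\ge2$, is a polytope, $f$ is affine,

$$G(x,z)=z_0+z_1x_1+\dots+z_mx_m\qquad(z\in\mathbb R^{m+1}),$$

and $\xi$ takes finitely many values. Of the benchmark we require only $\mathbb E|Y|^{k-1}<\infty$.

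Let $\mathcal X$, $v$, and $S$ denote the feasible set, the optimal value, and the solution set. The conditioning of (1.1) is described by the growth function

$$\psi(\tau)=\inf\{f(x)-v:\ x\in\mathcal X,\ \operatorname{dist}(x,S)\ge\tau\}.$$

Dentcheva and Römisch [5, Theorem 3.3] analyzed the stability of convex models with compact $I$ under a Slater condition. A small perturbation of the distributions, of size $\varepsilon$ in their metric, changes the optimal value by at most $L\varepsilon$ for some constant $L$. The perturbed solutions lie within distance

$$L\varepsilon+\psi^{-1}(2L\varepsilon)\tag{1.2}$$

of $S$. They observed that this is a Lipschitz estimate for linear models with $k=2$ and finitely many realizations of $(\xi,Y)$. On the basis of a constant in their estimates, they also suggested that a higher order might improve stability.

We determine what (1.2) yields for finite linear models of every order and show that it cannot be improved. Put

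$$\gamma=\begin{cases}4\cdot3^{m-2}&\text{if }k=4\text{ and }I=\mathbb R,\\ (k-1)^{m-1}&\text{otherwise.}\end{cases}\tag{1.3}$$

Every finite linear model satisfies $\psi(\tau)\ge c\tau^\gamma$ for some $c>0$, without any constraint qualification. For all $m$ and $k$, and for both kinds of interval, we construct a model in which $\psi(\tau)$ has exactly this order.

For compact $I$, the same data serve for all $k$. This model has a unique solution and satisfies the Slater condition. Nevertheless, after a suitable perturbation of size $\varepsilon$, every solution is at a distance of order $\varepsilon^{1/\gamma}$ from the original one. Thus Lipschitz stability of solutions is guaranteed only for $k=2$, and the worst-case exponent deteriorates with each increase of the order.

The same exponent limits statistical estimation. For $k=3$ and ten variables, the worst-case rate for solutions is $n^{-1/1024}$, although empirical optimal values converge at the rate $n^{-1/2}$.

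Stability under second order dominance is also studied in [12], and higher orders with recourse outcomes are treated in [4]. Sample average approximations are analyzed in [8], and numerical methods for higher orders in [11, 13]. We know of no earlier determination of the worst-case growth order for $k\ge3$.

The closest results belong to the theory of error bounds. Chains of constraints such as $x_{j+1}^q\le x_j$ are a classical source of exponentially small Hölder exponents; see [10, 16, 18]. Our example realizes such a chain inside one dominance constraint with linear data. Our upper bound follows the scheme of facial reduction [3], which leads to error bounds for convex quadratic systems [18] and linear matrix inequalities [16].

General error bounds are available for finitely many convex polynomial inequalities [2] and for semialgebraic functions [1]. For degree $q\ge2$ and $l$ variables, their orders exceed $q^l$ by a factor exponential in $l$. They also do not cover (1.1), which has infinitely many inequalities and need not be semialgebraic. For a general benchmark, even the existence of a polynomial growth order requires proof.

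We write $t_+=\max\{0,t\}$ and use the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, including $k$ and $m$, but not on the variable $x$, the size of a perturbation, or the sample size.

Section 2 introduces a residual for the dominance constraint. Section 3 contains the error bound and the stability results, and section 4 the models that attain them. Section 5 deals with sampling. An auxiliary lemma is proved in the appendix.

## 2. The dominance constraint and its residual.

Consider a finite linear model and set $q=k-1$. Let $\xi$ take the values $z^1,\dots,z^N$ with probabilities $p_i>0$, and put $g_i=G(\cdot,z^i)$. The constraint reads $h(x,\cdot)\le0$ on $I$, where

$$h(x,\eta)=\mathbb E(\eta-G(x,\xi))_+^q-\mathbb E(\eta-Y)_+^q=\sum_{i=1}^Np_i(\eta-g_i(x))_+^q-\mathbb E(\eta-Y)_+^q .$$

We measure its violation by

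$$r(x)=\sup_{\eta\in I}\frac{h(x,\eta)_+}{(1+|\eta|)^{q-1}}\qquad(x\in D).$$

For $x,x'\in D$ we have $|h(x,\eta)-h(x',\eta)|\le C(1+|\eta|)^{q-1}\|x-x'\|$. Since a feasible point exists, $r$ is finite and Lipschitz continuous on $D$. It vanishes exactly on $\mathcal X$. As $r$ is bounded, $r^\alpha\le Cr^\beta$ whenever $\alpha\ge\beta>0$; we use this without comment.

For compact $I$, the *uniform dominance condition* of [6] is the Slater condition

$$\max_{\eta\in I}h(\bar x,\eta)<0\quad\text{for some }\bar x\in D.\tag{2.1}$$

A perturbation of the model is a pair $(\tilde\xi,\tilde Y)$ with values in $\mathbb R^{m+1}\times\mathbb R$ and finite moments of order $q$. It need not be discrete. We mark the corresponding objects by a tilde. The distance used in [5] is

$$d_k=\ell_q(\xi,\tilde\xi)+\sup_{\eta\in\mathbb R}\big|F_Y^{(k)}(\eta)-F^{(k)}_{\tilde Y}(\eta)\big|,$$

where $\ell_q$ is the Wasserstein distance of order $q$. The $\mathcal L_q$ norms of $(\eta-G(x,\xi))_+$ and $(\eta-G(x,\tilde\xi))_+$ differ by at most $C\ell_q(\xi,\tilde\xi)$. Hence, if $I$ is compact and $d_k\le1$,

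$$\Delta:=\max_{D\times I}|\tilde h-h|\le C\,d_k .\tag{2.2}$$

We use Hoffman's theorem [7] in the following form. If a finite system of linear equations and inequalities is solvable, the distance of a point to its solution set is at most a constant times the largest violation at that point.

The next lemma replaces $I$ by a compact index set, which contains the point $\infty$ when $I=\mathbb R$. Gradients are taken with respect to $x$, within the affine hull of the polytope $P$.

LEMMA 2.1. *Let $k\ge3$, and let $P\subset D$ be a polytope of positive dimension that meets $\mathcal X$. There exist a compact interval $J\subset(-\infty,\infty]$, equal to $I$ if $I$ is compact, and a function $H:P\times J\to\mathbb R$ with the following properties.*

(a) *Every finite $\eta\in J$ belongs to $I$, and $H(\cdot,\eta)$ is then a positive multiple of $h(\cdot,\eta)$. A point $x\in P$ is feasible if and only if $H(x,\cdot)\le0$ on $J$.*

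(b) *$H$ and $\nabla H$ are continuous. Each $H(\cdot,\eta)$ is convex, and its gradient is Lipschitz continuous uniformly in $\eta$.*

(c) *$H(x,\eta)\le Cr(x)^\theta$ on $P\times J$, where $\theta=1$ if $I$ is compact or $k=3$, and $\theta=1/2$ otherwise.*

(d) *Let $x^*\in P$ and $\eta\in J$ satisfy $H(x^*,\eta)=0$ and $\nabla H(x^*,\eta)=0$. If $g_i(x^*)<\eta$, there is $c>0$ such that $H(x,\eta)\ge c\,(g_i(x)-g_i(x^*))^2$ for all $x\in P$.*

The proof is given in the appendix. Note that $\theta\ge1/q$ in all cases.

## 3. Error bounds and stability results.

We argue by induction on the dimension. Either the feasible set has interior points, or one dimension can be removed at the cost of one $q$th root of the residual. The case $k=4$, $I=\mathbb R$ allows a third possibility.

For the next two lemmas, let $k\ge3$ and let $P$ be as in Lemma 2.1. We identify the affine hull of $P$ isometrically with $\mathbb R^l$, placing the origin at a point of the convex set $\mathcal X_P=\mathcal X\cap P$. Write

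$$g_i(x)=g_i(0)+\langle a_i,x\rangle,\qquad M=\{i:a_i\ne0\}.$$

If $M$ is empty, then $\mathcal X_P=P$. Otherwise we put

$$w=\min_{i\in M}g_i(0),\qquad A=\{\eta\in J:H(0,\eta)=0\}.$$

The set $A$ is compact, and the definition of $w$ gives

$$h(x,\eta)=h(0,\eta)+\sum_{i\in M}p_i(\eta-g_i(x))_+^q\qquad(x\in P,\ \eta\le w).\tag{3.1}$$

LEMMA 3.1. *If $\mathcal X_P$ has interior points in $\mathbb R^l$, then $\operatorname{dist}(x,\mathcal X_P)\le Cr(x)^{1/q}$ for all $x\in P$.*

*Proof.* We may assume that $M\neq\emptyset$ and that the origin is an interior point of $\mathcal X_P$.

Let $\eta\in A$. The convex function $H(\cdot,\eta)$ is nonpositive near $0$ and vanishes at $0$, so it vanishes near $0$. Choose $i\in M$ with $g_i(0)=w$. If $\eta>w$, Lemma 2.1(d) gives $a_i=0$. If $\eta=w$, then (3.1) gives $\langle a_i,x\rangle\ge0$ near $0$, and again $a_i=0$. Both conclusions contradict $i\in M$. Hence $A\subset(-\infty,w)$, and there is $\delta>0$ with

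$$H(0,\eta)\le-\delta\qquad(\eta\in J,\ \eta\ge w-\delta).$$

Fix $x\in P$ and put $t=Kr(x)^{1/q}$, where $K$ is a large constant. If $t\ge1$, then $\operatorname{dist}(x,\mathcal X_P)\le t\operatorname{diam}P$. For $t<1$ we obtain the same estimate by showing that $x'=(1-t)x$ is feasible.

For $\eta\in J$ with $\eta\ge w-\delta$, convexity yields $H(x',\eta)\le Cr(x)^\theta-t\delta$. This is nonpositive if $K$ is large.

Now let $\eta\in J$ and $\eta<w-\delta$. For $i\in M$ set $u_i=(\eta-g_i(x))_+$ and $u_i'=(\eta-g_i(x'))_+$, and write $|u|_q=(\sum_{i\in M}p_iu_i^q)^{1/q}$. Put $\sigma=-h(0,\eta)\ge0$. These thresholds $\eta$ lie in a bounded set, so (3.1) implies

$$|u|_q\le\sigma^{1/q}+Cr(x)^{1/q}.$$

Since $\eta-g_i(x')=(1-t)(\eta-g_i(x))+t(\eta-g_i(0))$, we have $u_i'\le(u_i-t\delta)_+$. If $u=0$, then $u'=0$. Otherwise let $U=\max_iu_i$ and $p_*=\min_ip_i$. Then $u_i'\le(1-t\delta/U)_+u_i$ and $|u|_q\ge p_*^{1/q}U$. In either case,

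$$|u'|_q\le\big(|u|_q-p_*^{1/q}t\delta\big)_+\le\sigma^{1/q}$$

if $K$ is large. By (3.1), $h(x',\eta)\le0$. ∎

LEMMA 3.2. *If $\mathcal X_P$ has no interior points in $\mathbb R^l$, then at least one of the following statements holds.*

(i) *There is a vector $\lambda\ne0$ with $|\langle\lambda,x\rangle|\le Cr(x)^{1/q}$ for all $x\in P$.*

(ii) *$I=\mathbb R$, $k=4$, and $\operatorname{dist}(x,\mathcal X_P)\le Cr(x)^{1/4}$ for all $x\in P$.*

*Proof.* Here $M\ne\emptyset$. We distinguish two cases.

*Case 1: $\nabla H(0,\eta)=0$ for some $\eta\in A$ with $\eta>w$.* If $\eta$ is finite, then $H(x,\eta)\le Cr(x)$. For $i\in M$ with $g_i(0)=w$, Lemma 2.1(d) gives $|\langle a_i,x\rangle|\le Cr(x)^{1/2}$. Thus (i) holds.

If $\eta=\infty$, then $I=\mathbb R$, and parts (c) and (d) of Lemma 2.1 give

$$|\langle a_i,x\rangle|\le Cr(x)^{\theta/2}\qquad(i=1,\dots,N).$$

For $q=2$ and for $q\ge4$ we have $\theta/2\ge1/q$, so (i) holds. For $q=3$, observe that the polytope $\{x\in P:\langle a_i,x\rangle=0\ \forall i\}$ contains $0$ and lies in $\mathcal X_P$. Hoffman's theorem gives (ii).

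*Case 2: $\nabla H(0,\eta)\ne0$ for all $\eta\in A$ with $\eta>w$.* We choose a set $M_0\subset M$ and a number $\eta_0$ as follows.

- If $w\in A$, let $M_0=\{i\in M:g_i(0)=w\}$, and take $\eta_0>w$ smaller than every $g_i(0)$ with $i\in M\setminus M_0$.
- If $w\notin A$, let $M_0=\emptyset$, and take $\eta_0<w$ with $A\cap[\eta_0,w]=\emptyset$.

In both situations $g_i(0)>\eta_0$ for $i\in M\setminus M_0$, and $\nabla H(0,\cdot)$ has no zero on the compact set $A_0=A\cap[\eta_0,\infty]$.

Let $\mathcal N$ consist of the vectors $\nabla H(0,\eta)$ with $\eta\in A_0$, the vectors $-a_i$ with $i\in M_0$, and the outer unit normals of the facets of $P$ that contain $0$. This set is compact and does not contain $0$. Each $\lambda\in\mathcal N$ satisfies

$$\langle\lambda,x\rangle\le Cr(x)^{1/q}\qquad(x\in P).\tag{3.2}$$

For the gradients, (3.2) follows from convexity and Lemma 2.1(c). For $-a_i$, it follows from (3.1) at $\eta=w$. For the normals, the left-hand side is nonpositive.

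We claim that $0\in\operatorname{conv}\mathcal N$. If not, the separation theorem shows that the open set

$$W=\{y\in\mathbb R^l:\langle\lambda,y\rangle<0\ \ \forall\lambda\in\mathcal N\}$$

is nonempty. Fix $y\in W$ and let $t>0$ be small. Then $ty\in P$. For $\eta\le\eta_0$, the terms of $h$ with $i\in M\setminus M_0$ vanish at both $0$ and $ty$. The terms with $i\in M_0$ do not increase, because $\langle a_i,y\rangle>0$. Hence $h(ty,\eta)\le h(0,\eta)$ for these $\eta$.

On $J\cap[\eta_0,\infty]$, Lemma 2.1(b) gives

$$H(ty,\eta)\le H(0,\eta)+t\langle\nabla H(0,\eta),y\rangle+Ct^2\|y\|^2 .$$

The scalar product is bounded above by a negative constant on a relatively open neighborhood of $A_0$. On the compact complement of that neighborhood, the same is true of $H(0,\eta)$. So the right-hand side is nonpositive for small $t$, and $ty\in\mathcal X_P$.

It follows that $W$ lies in the linear span of $\mathcal X_P$. Since $\mathcal X_P$ is convex and contains $0$, it has interior points. This contradiction proves the claim.

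Consequently, $\sum_j\alpha_j\lambda_j=0$ for finitely many $\lambda_j\in\mathcal N$ and $\alpha_j>0$. Then $-\lambda_1$ is a positive combination of the other $\lambda_j$ and satisfies (3.2) as well. Statement (i) holds with $\lambda=\lambda_1$. ∎

Define $e_0=1$. For $l\ge1$, let $e_l=4\cdot3^{l-1}$ if $k=4$ and $I=\mathbb R$, and $e_l=q^l$ otherwise. Then $e_l\ge qe_{l-1}$, and $\gamma=e_{m-1}$.

PROPOSITION 3.3. *In a finite linear model, let $P\subset D$ be a polytope of dimension at most $l$ that meets $\mathcal X$. Then*

$$\operatorname{dist}(x,\mathcal X\cap P)\le C\,r(x)^{1/e_l}\qquad(x\in P).$$

*Proof.* For $k=2$ we use the familiar description by subsets of scenarios (cf. [15]). Writing the sum of positive parts as a maximum over subsets gives

$$r(x)=\max_{B\subset\{1,\dots,N\}}\Big(\beta_B-\sum_{i\in B}p_ig_i(x)\Big)_+,\qquad \beta_B=\sup_{\eta\in I}\Big(\eta\sum_{i\in B}p_i-\mathbb E(\eta-Y)_+\Big).$$

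The numbers $\beta_B$ are finite because a feasible point exists. Hoffman's theorem proves the assertion.

For $k\ge3$ we use induction on $l$. A polytope of dimension zero needs no argument. If Lemma 3.1 or Lemma 3.2(ii) applies, we are done.

Otherwise, take $\lambda$ from Lemma 3.2(i). The polytope $P'=\{x\in P:\langle\lambda,x\rangle=0\}$ contains $\mathcal X\cap P$ and has dimension at most $l-1$. By Hoffman's theorem, for every $x\in P$ there is $x'\in P'$ with $\|x-x'\|\le Cr(x)^{1/q}$. The Lipschitz continuity of $r$ gives $r(x')\le Cr(x)^{1/q}$. By the induction hypothesis,

$$\operatorname{dist}(x,\mathcal X\cap P)\le\|x-x'\|+Cr(x')^{1/e_{l-1}}\le Cr(x)^{1/(qe_{l-1})}\le Cr(x)^{1/e_l}.\qquad∎$$

THEOREM 3.4. *For every finite linear model there is $c>0$ such that*

$$f(x)-v\ge c\operatorname{dist}(x,S)^\gamma\qquad(x\in\mathcal X),\tag{3.3}$$

*with $\gamma$ given by* (1.3). *In particular, $\psi(\tau)\ge c\tau^\gamma$. If $f$ is not constant on $D$, then also*

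$$\operatorname{dist}(x,S)\le C\big(r(x)+|f(x)-v|\big)^{1/\gamma}\qquad(x\in D).\tag{3.4}$$

*Proof.* If $f$ is constant on $D$, then $S=\mathcal X$ and (3.3) is trivial. Otherwise $P=\{x\in D:f(x)=v\}$ has dimension at most $m-1$, and $S=\mathcal X\cap P$. For $x\in D$, Hoffman's theorem provides $x'\in P$ with $\|x-x'\|\le C|f(x)-v|$. Hence $r(x')\le r(x)+C|f(x)-v|$. Proposition 3.3, applied to $x'$, gives (3.4), which implies (3.3). ∎

Estimate (3.3) remains valid if $f$ and the $g_i$ are continuous and piecewise affine on $D$, as in models with linear recourse. Indeed, split $D$ into finitely many polytopes on which these functions are affine. The theorem applies on each polytope that meets $S$. On the feasible points of the others, $f-v$ has a positive lower bound by compactness.

COROLLARY 3.5. *Consider a finite linear model with compact $I$ that satisfies* (2.1). *If $\Delta$ is sufficiently small, then $\tilde S\ne\emptyset$, $|\tilde v-v|\le C\Delta$, and*

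$$\sup_{x\in\tilde S}\operatorname{dist}(x,S)\le C\Delta^{1/\gamma},\qquad\gamma=(k-1)^{m-1}.$$

*The same statements hold with $d_k$ in place of $\Delta$.*

*Proof.* We use Robinson's argument [14]. Let $h(\bar x,\cdot)\le-\kappa<0$ on $I$, and suppose that $t=\Delta/\kappa\le1$. If $x$ is feasible for either of the two problems, the convexity of $h$ shows that $(1-t)x+t\bar x$ is feasible for the other. So the two compact feasible sets have Hausdorff distance at most $C\Delta$, and $|\tilde v-v|\le C\Delta$.

This settles the case of an objective that is constant on $D$. Otherwise, every $x\in\tilde S$ satisfies $r(x)+|f(x)-v|\le C\Delta$, and (3.4) applies. The last statement follows from (2.2). ∎

## 4. Models attaining the bounds.

Let $\pi=1/(m+1)$. We take

$$f(x)=x_1,\qquad D=[-1,1]\times[0,1]^{m-1},\qquad Y\text{ uniform on }\{0,1,\dots,m\}.$$

The vector $\xi$ has $2m$ values, which we specify through the outcomes:

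$$G(x,\xi)=\begin{cases}x_1&\text{with probability }\pi,\\ 1&\text{with probability }\pi,\\ j-x_j&\text{with probability }\pi/2\quad(j=2,\dots,m),\\ j+2x_j&\text{with probability }\pi/2\quad(j=2,\dots,m).\end{cases}\tag{4.1}$$

These data do not depend on $k$. At $x=0$ the outcome is distributed as $Y$. For $j\ge2$, the variable $x_j$ is the stake in a favorable bet offered at wealth level $j$. The possible loss increases $h$ by an amount of order $x_j^q$ near $\eta=j$. The expected gain creates slack of order $x_j$ at the next level, which permits a stake of order $x_j^{1/q}$ there.

To make this precise, we write

$$\pi^{-1}h(x,\eta)=\varphi_0(\eta,x_1)+\sum_{j=2}^m\varphi(\eta-j,x_j),\tag{4.2}$$

where

$$\varphi_0(t,s)=(t-s)_+^q-t_+^q,\qquad\varphi(t,s)=\tfrac12(t+s)_+^q+\tfrac12(t-2s)_+^q-t_+^q .$$

For $s>0$ we have

$$\varphi_0(t,s)\le0\quad(t\in\mathbb R),\qquad\varphi_0(t,s)\le-t^{q-1}s\quad(t\ge s).\tag{4.3}$$

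The function $\varphi$ is positively homogeneous of degree $q$, and $\varphi(1,s)=-qs/2+O(s^2)$ as $s\to0$. Hence there is $K\ge1$ such that, for $s>0$,

$$\varphi(t,s)\le-\tfrac14t^{q-1}s\quad(t\ge Ks),\qquad\varphi(t,s)\le(K+1)^qs^q\quad(t\in\mathbb R).\tag{4.4}$$

For $t\le Ks$, the second estimate follows from $\varphi(t,s)\le(t+s)_+^q$. Moreover, $\varphi(t,s)=0$ for $t\le-s$.

Given $s>0$, define

$$s_1=s,\qquad (K+1)^qs_j^q=2^{-q-1}s_{j-1},\quad s_j>0\quad(j=2,\dots,m).\tag{4.5}$$

Each $s_j$ is a positive constant times $s^{1/q^{j-1}}$. We always take $s$ so small that $s_j\le1/(2K)$ for all $j$.

LEMMA 4.1. *The function $\Phi_s(\eta)=\sum_{j=2}^m\varphi(\eta-j,s_j)$ vanishes for $\eta\le3/2$ and satisfies $\Phi_s(\eta)\le2^{-q-1}s$ for all $\eta\in\mathbb R$.*

*Proof.* The $i$th term vanishes for $\eta\le i-1/2$, which proves the first assertion. For $\eta\ge3/2$, let $j\le m$ be the largest index with $\eta\ge j-1/2$. The terms with $i>j$ vanish. By (4.4) and (4.5), the $j$th term is at most $2^{-q-1}s_{j-1}$. For $2\le i<j$ we have $\eta-i\ge1/2\ge Ks_i$, so the $i$th term is at most $-2^{-q-1}s_i$. The sum is therefore at most $2^{-q-1}s$ if $j=2$, and at most $0$ if $j\ge3$. ∎

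THEOREM 4.2. *Let $k\ge2$, $m\ge2$, and $\gamma_0=(k-1)^{m-1}$. Consider model* (4.1) *with $I=[\frac12,m+1]$ or $I=\mathbb R$.*

(a) *$S=\{0\}$, and $\psi(\tau)\le C\tau^{\gamma_0}$ for small $\tau>0$. For the compact interval, condition* (2.1) *holds.*

(b) *For every small $\varepsilon>0$ there is a perturbation $(\tilde\xi,Y)$ with $2m$ scenarios and $d_k\le\varepsilon$ such that $\tilde S\ne\emptyset$ and*

$$\inf_{x\in\tilde S}\operatorname{dist}(x,S)\ge c\,\varepsilon^{1/\gamma_0}.$$

*Proof.* (a) The constraint at $\eta=1/2$ implies $(\frac12-x_1)_+^q\le2^{-q}$, that is, $x_1\ge0$. Since $0$ is feasible, $v=0$.

Suppose that $x$ is feasible and $x_1=\dots=x_{j-1}=0$, where $2\le j\le m$. We have $\varphi(0,x_j)=x_j^q/2$, and $\varphi(t,\cdot)\ge0$ for $t\le0$. So (4.2) at $\eta=j$ gives $x_j=0$. By induction, $S=\{0\}$.

Let $x(s)=(s_1,\dots,s_m)$. The term $\varphi_0(\eta,s)$ is nonpositive, negative for $\eta>0$, and at most $-s$ for $\eta\ge3/2$. By Lemma 4.1, $h(x(s),\eta)\le0$ on $\mathbb R$, with strict inequality for $\eta>0$. This proves feasibility and, for the compact interval, (2.1). Furthermore, $f(x(s))=s$ and $\|x(s)\|\ge s_m=cs^{1/\gamma_0}$. Choosing $s$ with $s_m=\tau$ gives the bound on $\psi$.

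(b) Replace the first two outcomes in (4.1) by $x_1+\varepsilon x_m$ and $1+\varepsilon$. Two values of $\xi$ move by $\varepsilon$, so $d_k\le\varepsilon$.

Take $s=\varepsilon$ in (4.5) and put $x'=(-\varepsilon s_m,s_2,\dots,s_m)$. By (4.3) and Lemma 4.1,

$$\pi^{-1}\tilde h(x',\eta)=\varphi_0(\eta-1,\varepsilon)+\Phi_\varepsilon(\eta)\le0\qquad(\eta\in\mathbb R).$$

Thus $\tilde S\neq\emptyset$ and $\tilde v\le-\varepsilon s_m$. The perturbed constraint at $\eta=1/2$ implies $x_1+\varepsilon x_m\ge0$. Every $x\in\tilde S$ therefore satisfies $x_m\ge s_m=c\varepsilon^{1/\gamma_0}$. ∎

For compact $I$, part (b) shows that both Corollary 3.5 and the estimate (1.2) are attained up to constant factors. It remains to treat the exceptional case in (1.3). There the last variable is restricted only by very large thresholds $\eta$.

THEOREM 4.3. *Let $k=4$, $I=\mathbb R$, and $m\ge2$. There is a finite linear model with $S=\{0\}$ and $\psi(\tau)\le C\tau^{4\cdot3^{m-2}}$ for small $\tau>0$.*

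*Proof.* We change only level $m$ of model (4.1). The benchmark atom at $m$ is replaced by atoms at $m$ and $m+3$, with probabilities $\pi/3$ and $2\pi/3$. The two outcomes containing $x_m$ are replaced by $m+1$ with probability $2\pi/3$ and $m+4\pm x_m$ with probability $\pi/6$ each.

The last term of (4.2) becomes $\chi(\eta-m,x_m)$, where

$$\chi(t,y)=-\sigma(t)+\tfrac16\big[(t-4+y)_+^3+(t-4-y)_+^3-2(t-4)_+^3\big],$$

$$\sigma(t)=\tfrac13\big[t_+^3-2(t-1)_+^3+2(t-3)_+^3-(t-4)_+^3\big].$$

The derivative $\sigma'$ equals $t^2$ on $[0,1]$, $2-(t-2)^2$ on $[1,3]$, and $(t-4)^2$ on $[3,4]$. It vanishes elsewhere. Hence $\sigma$ is nonnegative and nondecreasing, with $\sigma(1)=1/3$ and $\sigma(t)=4$ for $t\ge4$.

Let $y\in[0,1]$. The bracket in the formula for $\chi$ is a second difference and is at most $6(t-3)_+y^2$. Therefore

$$\chi(t,y)\le0\quad(t\le3),\qquad\chi(t,y)\le-\tfrac13+ty^2\le t^2y^4\quad(t\ge3).\tag{4.6}$$

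We also have $\chi(t,y)=0$ for $t\le0$, and $\chi(t,y)=-4+(t-4)y^2$ for $t\ge5$.

The origin is feasible. As in Theorem 4.2, $v=0$ and every solution satisfies $x_1=\dots=x_{m-1}=0$. Letting $\eta\to\infty$ then gives $x_m=0$.

Define $s_1,\dots,s_{m-1}$ by (4.5), and put $y=(s_{m-1}/4)^{1/4}$ and $x=(s_1,\dots,s_{m-1},y)$. The sum of the first $m-1$ terms of (4.2) is nonpositive on $\mathbb R$. This follows from (4.3) and, if $m\ge3$, from Lemma 4.1 with $m-1$ in place of $m$. For $\eta\ge m+3$, each of these terms is nonpositive, and the last of them is at most

$$-\tfrac14(\eta-m)^2s_{m-1}=-(\eta-m)^2y^4$$

by (4.3) or (4.4). In view of (4.6), $x$ is feasible. Finally, $f(x)=s$ and $\|x\|\ge y=cs^{1/(4\cdot3^{m-2})}$. ∎

Theorems 3.4, 4.2, and 4.3 together show that (1.3) is the exact worst-case growth order.

The benchmark in Theorem 3.4 is arbitrary, but the finiteness of the scenario set cannot be dropped. Let $D=[0,1]^2$, $I=[\frac12,2]$, and $f(x)=x_1$. Let $U$ satisfy $\mathbb P(U\le t)=e^{1-1/t}$ for $0<t\le1$. An independent fair coin selects the outcome $x_1$ or $2+U-x_2$, and $Y$ is distributed as the outcome at $x=0$. On $I$,

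$$2h(x,\eta)=\varphi_0(\eta,x_1)+\mathbb E(\eta-2-U+x_2)_+^q .$$

Condition (2.1) holds at $(\frac12,0)$, and the constraint at $\eta=2$ gives $S=\{0\}$. For $x_2=\tau\le1/2$, the expectation vanishes when $\eta\le3/2$ and is at most $e^{1-1/\tau}$ on $I$. By (4.3), the point $(e^{1-1/\tau},\tau)$ is feasible. Thus $\psi(\tau)\le e^{1-1/\tau}$, and no polynomial growth order exists.

## 5. Empirical approximations and a lower bound for all estimators.

In this section $I$ is compact, so that $\gamma=(k-1)^{m-1}$. We consider mutually independent samples $\xi_1,\dots,\xi_n$ and $Y_1,\dots,Y_n$ from the distributions of $\xi$ and $Y$. Substituting the empirical distributions in (1.1) gives the approximation studied in [5, section 5]. We denote its constraint function, optimal value, and solution set by $h_n$, $v_n$, and $S_n$.

PROPOSITION 5.1. *Consider a finite linear model with compact $I$ that satisfies* (2.1), *and let $\mathbb E|Y|^{2(k-1)}<\infty$. Then $S_n\ne\emptyset$ with probability tending to one, and*

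$$|v_n-v|=O_{\mathbb P}(n^{-1/2}),\qquad\sup_{x\in S_n}\operatorname{dist}(x,S)=O_{\mathbb P}\big(n^{-1/(2\gamma)}\big).$$

*Proof.* Let $I=[a,b]$, let $\hat p_i$ be the empirical scenario probabilities, and put

$$R_n(\eta)=\frac1n\sum_{j=1}^n(\eta-Y_j)_+^q-\mathbb E(\eta-Y)_+^q .$$

This function is absolutely continuous on $I$, so

$$\max_{D\times I}|h_n-h|\le C\sum_i|\hat p_i-p_i|+|R_n(a)|+\int_a^b|R_n'(\eta)|\,d\eta .$$

The quantities $\hat p_i-p_i$, $R_n(a)$, and $R_n'(\eta)$ are centered sample means with variances at most $C/n$. The right-hand side thus has expectation at most $Cn^{-1/2}$. Markov's inequality and Corollary 3.5 complete the proof. ∎

The rate for solutions is attained, and replacing the empirical approximation by another procedure does not help.

THEOREM 5.2. *Consider model* (4.1) *with $I=[\frac12,m+1]$ and any $k\ge2$. There is $c>0$ with the following properties.*

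(a) *The empirical solution sets satisfy*

$$\liminf_{n\to\infty}\ \mathbb P\big(\exists\,x\in S_n:\ \operatorname{dist}(x,S)\ge c\,n^{-1/(2\gamma)}\big)>0 .$$

(b) *Let $Q_0$ be the distribution of $\xi$. For every large $n$ there is a distribution $Q_n$ with $2m+1$ atoms, within total variation distance $n^{-1/2}$ of $Q_0$, such that every estimator $\hat x_n=\hat x_n(\xi_1,\dots,\xi_n)$ satisfies*

$$\max_{Q\in\{Q_0,Q_n\}}Q^{\otimes n}\big(\operatorname{dist}(\hat x_n,S(Q))\ge c\,n^{-1/(2\gamma)}\big)\ge\tfrac18 .$$

*Here $S(Q)$ is the solution set under $Q$. The benchmark is the same in both models and may be known to the estimator. Both models satisfy* (2.1).

*Proof.* The function $\Lambda(\eta)=(\eta-1)_+^q-(\eta-2)_+^q$ is nonnegative and nondecreasing, and $\Lambda(3/2)=2^{-q}$. By Lemma 4.1,

$$\Phi_\varepsilon-\varepsilon\Lambda\le0\ \text{ on }\mathbb R,\qquad\Phi_\varepsilon-\varepsilon\Lambda\le-2^{-q-1}\varepsilon\ \text{ on }[\tfrac32,\infty).\tag{5.1}$$

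We put $\varepsilon=\frac12n^{-1/2}$ and use (4.5) with $s=\varepsilon$. Then $s_m$ is a positive constant times $n^{-1/(2\gamma)}$.

(a) Label the first two scenarios in (4.1) by $0$ and $1$. Let $\hat\pi_j$ be the empirical probability of the benchmark value $j$. Put $\pi_1'=\pi(1+\varepsilon)$, $\pi_2'=\pi(1-\varepsilon)$, and $\pi_j'=\pi$ for the other $j$. For a small constant $\kappa\in(0,\pi/2)$, let $E_n$ be the event that

$$|\hat p_i-p_i|<\kappa\varepsilon\ \ \forall i,\qquad|\hat\pi_j-\pi_j'|<\kappa\varepsilon\ \ \forall j,\qquad\hat\pi_0>\hat p_0 .$$

The vectors $\sqrt n(\hat p_i-p_i)_i$ and $\sqrt n(\hat\pi_j-\pi)_j$ converge jointly to a Gaussian distribution that is nondegenerate on the product of the two hyperplanes of coordinate sum zero. The event $E_n$ requires them to lie in a fixed nonempty open subset of that product. Hence $\liminf_n\mathbb P(E_n)>0$.

On $E_n$, put $x_1^*=\frac12\big(1-(\hat\pi_0/\hat p_0)^{1/q}\big)$. This number lies in $[-1,0]$ for large $n$. The empirical constraint at $\eta=1/2$ implies $x_1\ge x_1^*$. It therefore suffices to show that $x^*=(x_1^*,s_2,\dots,s_m)$ is feasible for the empirical problem.

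Scenario $0$ and the benchmark value $0$ contribute $\hat p_0(\eta-x_1^*)^q-\hat\pi_0\eta^q$ to $h_n(x^*,\eta)$. This vanishes at $\eta=1/2$ and is nonpositive on $I$, because $(\eta-x_1^*)/\eta$ is nonincreasing.

For $\eta\le3/2$, the remaining terms add up to $(\hat p_1-\hat\pi_1)(\eta-1)_+^q\le0$. For $\eta\in[\frac32,m+1]$, they add up to at most

$$\pi\big(\Phi_\varepsilon(\eta)-\varepsilon\Lambda(\eta)\big)+C\kappa\varepsilon,$$

with $C$ independent of $\kappa$. By (5.1), this is negative if $\kappa$ is small. Thus $x^*\in S_n$, and $\|x^*\|\ge s_m$.

(b) We obtain $Q_n$ from (4.1) by moving mass $\pi\varepsilon$ from the outcome $1$ to the outcome $2+2x_2$, and mass $\pi\varepsilon^2$ from the outcome $x_1$ to a new outcome $x_1+x_m$. The total variation distance is at most $\pi(\varepsilon+\varepsilon^2)\le n^{-1/2}$. Since $\Delta\le C\varepsilon$, condition (2.1) persists for large $n$.

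Let $Z_x$ equal $x_1+x_m$ with probability $\varepsilon^2$ and $x_1$ otherwise. The new constraint at $\eta=1/2$ implies $\mathbb E(\frac12-Z_x)_+^q\le2^{-q}$. By Jensen's inequality, every feasible point satisfies

$$x_1+\varepsilon^2x_m=\mathbb EZ_x\ge0 .\tag{5.2}$$

Now take $x'=(-\varepsilon^2s_m/2,s_2,\dots,s_m)$. Then $|Z_{x'}|\le s_m\le\frac12$, $\mathbb EZ_{x'}=\varepsilon^2s_m/2$, and $\mathbb EZ_{x'}^2\le2\varepsilon^2s_m^2$. For $\eta\in I$ and large $n$, Taylor's formula gives

$$\mathbb E(\eta-Z_{x'})_+^q-\eta^q\le-\tfrac q2\eta^{q-1}\varepsilon^2s_m+C\varepsilon^2s_m^2\le0 .$$

Hence $\pi^{-1}\tilde h(x',\eta)\le\Phi_\varepsilon(\eta)-\varepsilon\Lambda(\eta)\le0$ on $I$, and $x'$ is feasible. Every $x\in S(Q_n)$ thus has $x_1\le-\varepsilon^2s_m/2$, and (5.2) yields $x_m\ge s_m/2$. Since $S(Q_0)=\{0\}$, no point is at distance less than $s_m/4$ from both solution sets.

We conclude with Le Cam's two-point method [17, Chapter 2]. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, applied to the three old atoms whose masses change, gives

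$$\sum_z\big(\sqrt{Q_0(z)}-\sqrt{Q_n(z)}\big)^2\le\pi\varepsilon^4+\pi\varepsilon^2+2\pi\varepsilon^2+\pi\varepsilon^2\le2\varepsilon^2,$$

where the fourth summand comes from the new atom. The affinity $\sum_z\sqrt{Q_0(z)Q_n(z)}$ is therefore at least $1-\varepsilon^2$. That of the product measures is at least $(1-\varepsilon^2)^n\ge3/4$. By the Cauchy–Schwarz inequality,

$$\sum\min\{Q_0^{\otimes n},Q_n^{\otimes n}\}\ge\tfrac12\big(\tfrac34\big)^2>\tfrac14 .$$

On each sample, the estimator has error at least $s_m/4$ for at least one of the two models. The two error probabilities thus add up to more than $1/4$. ∎

## Appendix.

*Proof of Lemma 2.1.* Recall that $q\ge2$. If $I$ is compact, take $J=I$ and $H=h$. Properties (a)–(c) are immediate, since the derivative of $t_+^q$ is Lipschitz continuous on bounded sets.

Let $I=\mathbb R$. Choose $b\ge1$ with $|g_i|\le b$ on $P$ for all $i$, and put $J=[-b,\infty]$. For $\eta\le-b$ the constraint holds throughout $P$. For $\eta\ge b$, the binomial formula gives

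$$h(x,\eta)=\sum_{j=1}^q(-1)^j\binom qj\eta^{q-j}\mu_j(x)+(-1)^qT(\eta),\tag{A.1}$$

where $\mu_j(x)=\mathbb E\,G(x,\xi)^j-\mathbb EY^j$ and $T(\eta)=\mathbb E(Y-\eta)_+^q$. The function $T$ is continuous and nonincreasing, and it tends to zero.

Put $\nu=q-2$ if $\mu_1$ vanishes identically on $P$, and $\nu=q-1$ otherwise. Define $H(x,\eta)=h(x,\eta)/\max\{1,\eta\}^\nu$ for finite $\eta$, and

$$H(x,\infty)=\begin{cases}-q\mu_1(x)&\text{if }\nu=q-1,\\ \binom q2\mu_2(x)&\text{if }\nu=q-2.\end{cases}$$

By (A.1), on $P\times[b,\infty]$ the function $H$ is a polynomial in $(x,1/\eta)$ plus a continuous function of $\eta$ alone. Convexity and nonpositivity pass to the limit $\eta\to\infty$. This proves (a) and (b).

We turn to (c). If $\nu=q-1$, the definition of $r$ gives $H\le Cr$. If $\nu=q-2$ and $q=2$, then $H(x,\eta)=\mu_2(x)+T(\eta)$ is nonincreasing on $[b,\infty]$, and again $H\le Cr$.

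In the remaining case, $\nu=q-2$ and $q\ge3$, we have

$$H(x,\eta)\le C\max\{1,\eta\}\,r(x)\quad(-b\le\eta<\infty),\qquad|H(x,\eta)-H(x,\infty)|\le C/\eta\quad(\eta\ge b).$$

If $r(x)=0$, then (c) follows from (a). Otherwise put $\eta_1=\max\{b,r(x)^{-1/2}\}$. The first estimate gives $H(x,\eta)\le Cr(x)^{1/2}$ for $\eta\le\eta_1$. For $\eta\ge\eta_1$, the second gives

$$H(x,\eta)\le H(x,\eta_1)+2C/\eta_1\le Cr(x)^{1/2}.$$

It remains to prove (d) for both kinds of interval. Let $\eta$ be finite. Under the hypothesis, $h(x,\eta)$ equals its first order Taylor remainder at $x^*$. This remainder is a sum of nonnegative terms, one for each scenario. With $t=\eta-g_i(x^*)>0$ and $y=g_i(x)-g_i(x^*)$, the $i$th term is

$$p_i\,q(q-1)\,y^2\int_0^1(1-u)(t-uy)_+^{q-2}\,du,$$

where $(\cdot)_+^0$ denotes the indicator function of $(0,\infty)$. Since $y$ is bounded on $P$, we have $t-uy\ge t/2$ for all $u$ in a fixed interval $[0,u_0]$ with $u_0>0$. The term is therefore at least $cy^2$.

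Finally, let $\eta=\infty$. If $\nu=q-1$, then $H(\cdot,\infty)$ is a nonzero affine function, and the hypothesis of (d) cannot hold. If $\nu=q-2$, the hypothesis gives

$$H(x,\infty)=\binom q2\sum_{i=1}^Np_i\big(g_i(x)-g_i(x^*)\big)^2 .\qquad∎$$
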